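\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\graph}{\mathrm{graph}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\convprob}{\stackrel{P}{\rightarrow}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{An Elementary Proof of the Consistency of Maximum Likelihood\\ for Continuous-Space Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a continuous latent space model, the nodes of a network sit at unobserved
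points, and nearby nodes are more likely to be linked. Shalizi and Asta's
theorem says that, on a sufficiently symmetric manifold, the normalized
log-likelihood of the $n$ positions converges uniformly to its expectation,
provided the log-odds of an edge are bounded by $v_n=o(\sqrt n)$. We give a
short, self-contained proof, whose tools are the singular value decomposition,
a count of monomials, and Hoeffding's lemma. It bounds the expected uniform
deviation by $32v_n\sqrt{(d+2)/n}$ in dimension $d$, and needs neither
smoothness nor injectivity of the link function.
\end{abstract}

\section{Introduction}

A network is usually observed only once, so any guarantee about a model fitted
to it has to come from its size. For latent space models this is delicate,
since each new node brings new parameters along with new data. The estimated
positions can be trusted only if the likelihood is close to its expectation at
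all candidate positions at the same time.

The main theorem of \citet[Theorem 4]{SA} is a uniform law of large numbers of
this kind. It implies that the maximum likelihood embedding is consistent in
normalized Kullback-Leibler divergence. Its hypotheses are weak. The latent
space need not be compact, and the link function may become arbitrarily steep
as the graph grows, so the theorem does not follow by putting a grid on the
latent space.

Here we prove the theorem by elementary means. A monotone link is an average of
thresholds, and thresholding a distance amounts to taking the sign of a
quadratic polynomial. This removes both the link and the manifold from the
problem. A rank computation then shows that quadratics have few well-separated
sign patterns, and summing over scales finishes the proof.

Section \ref{sec:background} describes earlier work and the ideas borrowed from
it. Section \ref{sec:inference} sets up the model and states the results, which
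are proved in Section \ref{sec:proofs}. The appendices treat mis-specified
models and prove a classical fact about homogeneous manifolds.

\section{Background}
\label{sec:background}

{\bf Continuous latent space} (CLS) models were popularized by \citet{HRH} in
Euclidean space and by \citet{Krioukov} in hyperbolic space. Under further
assumptions on the geometry and the link, one can estimate the positions
themselves; see, e.g., \citet{SS} and \citet{LXZ}. Our concern is the general
theorem of \citet{SA}.

Their argument treats log-likelihoods as a class of real functions of the whole
graph. It bounds the number of components of their level sets by lifting paths
and counting components of the isometry group.\footnote{That step writes the
log-likelihood as a linear function of the interpoint distances, which we have
not been able to justify for a general link. Nothing below relies on it.} It
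then calls on three theorems of learning theory \citep[Theorems 7.6, 18.4 and
17.1]{AB}. The first turns the component count into a bound on
pseudo-dimension, the second turns that into a bound on covering numbers, and
an adaptation of the third combines these with pointwise concentration. We use
none of these steps, and none of their lemmas.

The ingredients we use in their place have a history. Writing a monotone
transform of a low-rank array as an average of sign arrays is the ``sign
series'' of \citet{LW}. Sign patterns of polynomials are normally counted with
the theorem of \citet{Warren} from real algebraic geometry, as \citet{SAJ} did
for low-rank matrices. Up to its constant, our packing bound (Lemma
\ref{lem:packing}) follows from Warren's theorem through the VC dimension
\citep{GJ} and the packing theorem of \citet{Haussler}. We derive it directly
instead. The derivation multiplies polynomials and counts dimensions, as
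\citet{RBG} did for zero patterns, and takes entrywise powers of a Gram matrix,
as in \citet{Alon}. Signs are handled by the inequality of \citet{Forster}
(Lemma \ref{lem:forster}). We prove that too, using the row and column scaling
given by duality in the assignment problem \citep[cf.][]{ON}; matrix scaling
was used for other rank bounds by \citet{BDWY}. The final sum over scales is
ordinary chaining \citep{Dudley}.

We are not aware of an earlier appearance of our proofs of Lemmas
\ref{lem:forster} and \ref{lem:packing}, nor of another proof of Shalizi and
Asta's theorem.

\section{Geometric Network Inference}
\label{sec:inference}

We keep the model and the hypotheses of \citet{SA}. Proofs are in
\S\ref{sec:proofs}.

\subsection{Setting and Conventions}

A {\bf latent space} consists of a metric space $(M,\dist)$ and non-increasing
{\bf link functions} $w_n:[0,\infty)\to[0,1]$. Given positions
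$x_{1:n}\in M^n$, let $\graph_n(x_{1:n})$ be the law of the simple undirected
graph in which each dyad $p<q$ is an edge, independently, with probability
$w_n(\dist(x_p,x_q))$. We write $G_{pq}$ for the edge indicators of a graph $G$,
and
\[
  N=\binom n2,\qquad \lambda_n(x,y)=\logit w_n(\dist(x,y)).
\]
Throughout, $n\ge2$. A Riemannian manifold, viewed as a metric space, is
connected and carries its geodesic distance.

\subsection{Axioms on the generative model}

\begin{defn}
\label{defn:regular}
A latent space, or a CLS model on it, is {\bf regular} if:
\begin{enumerate}
\item $M$ is a complete Riemannian manifold, of dimension $d$, and every
  isometry between finite subsets of $M$ extends to an isometry of $M$;
\item the isometry group of $M$ has finitely many components;
\item every $w_n$ is smooth and injective;
\item $|\lambda_n(x,y)|\le v_n$ for all $x,y\in M$, where $v_n=o(\sqrt n)$.
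\end{enumerate}
\end{defn}

Only conditions 1 and 4 will be used.

\subsection{The three examples}
\label{sec:examples}

Euclidean space, the sphere and hyperbolic space can each be placed in
$\R^{d+1}$, with coordinates $x^0,\dots,x^d$, so that a quadratic polynomial
$Q(x,y)$ is a strictly increasing function of $\dist(x,y)$:
\[
\begin{array}{ll}
\R^d=\{x^0=0\}, & Q(x,y)=\|x-y\|^2=\dist(x,y)^2;\\[3pt]
\mathbb{S}_d=\{\|x\|=1\}, & Q(x,y)=-\ip xy=-\cos\dist(x,y);\\[3pt]
\mathbb{H}_d=\{Q(x,x)=1,\ x^0>0\},\quad
  & Q(x,y)=x^0y^0-\sum_{i\ge1}x^iy^i=\cosh\dist(x,y).
\end{array}
\]
It is classical that there are no other examples.

\begin{prop}
\label{prop:spaces}
A manifold satisfying condition 1 of Definition \ref{defn:regular} is, after
multiplying its metric by a constant, one of $\R^d$, $\mathbb{S}_d$ and
$\mathbb{H}_d$.
\end{prop}

Results of this kind go back to Birkhoff, Busemann, Wang, Tits and Freudenthal;
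see \citet[Theorem 5.1]{NP} for a more general statement and its history.
Appendix \ref{app:spaces} gives a short proof. We use the proposition only to
know that $Q$ exists.

\subsection{Estimation}

The {\bf normalized log-likelihood} of $x_{1:n}$ is the average over dyads
\begin{equation}
\label{eqn:loglike}
  \ell(x_{1:n})=\frac1N\sum_{p<q}
  \Big[\log\big(1-w_n(\dist(x_p,x_q))\big)+G_{pq}\lambda_n(x_p,x_q)\Big].
\end{equation}
Let $\overline\ell(x_{1:n})=\E\,\ell(x_{1:n})$, the expectation being over
$G$.\footnote{If the true positions are themselves random, we condition on
them. Appendix \ref{app:misspecified} shows that this is necessary.} Then
$-\overline\ell(x_{1:n})=H+D(x_{1:n})$, where $NH$ is the entropy of $G$ and
$ND(x_{1:n})$ is the Kullback-Leibler divergence of the law of $G$ from
$\graph_n(x_{1:n})$.

\begin{thm}
\label{thm:main}
Let the latent space be regular, and let $G\sim\graph_n(x^*_{1:n})$, or more
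generally let $G$ have independent edges with arbitrary probabilities. Then
$\Gamma_n\equiv\sup_{x_{1:n}\in M^n}|\ell(x_{1:n})-\overline\ell(x_{1:n})|$
satisfies
\[
  \E\,\Gamma_n\le 32\,v_n\sqrt{\frac{d+2}{n}}.
\]
In particular, $\Gamma_n\convprob0$.
\end{thm}

\begin{cor}
\label{cor:main}
Let the latent space be regular and $G\sim\graph_n(x^*_{1:n})$. If
$\hat x_{1:n}$ maximizes $\ell$, or merely satisfies
$\ell(\hat x_{1:n})\ge\ell(x^*_{1:n})$, then
\[
  D(\hat x_{1:n})-D(x^*_{1:n})\le2\Gamma_n\convprob0 .
\]
\end{cor}

\section{Proofs}
\label{sec:proofs}

We first bound $\Gamma_n$ by the largest correlation between the noise and a
sign pattern of quadratics (Lemma \ref{lem:signs}). An inequality between rank
and signs (Lemma \ref{lem:forster}) limits the number of well-separated
patterns (Lemma \ref{lem:packing}). The theorem follows by approximating each
pattern at finer and finer scales.

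\subsection{Notation}

Let $\xi\in\R^N$ have coordinates $\xi_{pq}=G_{pq}-\E\,G_{pq}$. Put
$k=n(d+1)+1$, and write points of $\R^k$ as $z=(x_1,\dots,x_n,c)$, with
$x_p\in\R^{d+1}$ and $c\in\R$. With $Q$ as in \S\ref{sec:examples}, attach to
each dyad the quadratic polynomial
\[
  f_{pq}(z)=c-Q(x_p,x_q).
\]
Let $S\subseteq\{-1,1\}^N$ be the set of vectors $(\sgn f_{pq}(z))_{p<q}$, as
$z$ ranges over the points where no $f_{pq}$ vanishes. We write $\|\cdot\|$ for
the Euclidean norm of a vector and the operator norm of a matrix.

\subsection{From Log-Likelihoods to Sign Patterns}

\begin{lem}
\label{lem:signs}
$\displaystyle\Gamma_n\le\frac{v_n}{N}\max_{s\in S}|\ip\xi s|$.
\end{lem}

\begin{proof}
Fix $x_{1:n}$, and let $s(t)$ have coordinates $\sgn(\lambda_n(x_p,x_q)-t)$.
Since $a=\frac12\int_{-v_n}^{v_n}\sgn(a-t)\,dt$ whenever $|a|\le v_n$, Eq.\
\eqref{eqn:loglike} gives
\[
  \ell(x_{1:n})-\overline\ell(x_{1:n})
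  =\frac1N\sum_{p<q}\xi_{pq}\lambda_n(x_p,x_q)
  =\frac1{2N}\int_{-v_n}^{v_n}\ip{\xi}{s(t)}\,dt .
\]
For all but finitely many $t$, no coordinate of $s(t)$ is zero. As $\lambda_n$
is a non-increasing function of $Q$, every dyad with sign $+1$ then has a
strictly smaller value of $Q$ than every dyad with sign $-1$. Choosing $c$ to
separate the two groups shows that $s(t)\in S$.
\end{proof}

\subsection{Complexity of Sign Patterns}

\begin{lem}[Forster's inequality]
\label{lem:forster}
Let $B$ be a real $m\times L$ matrix of rank $r$ with no zero entry, and let
$A_{ij}=\sgn B_{ij}$. Then $mL\le r^2\|A\|^2$.
\end{lem}

\begin{proof}
Replacing each entry by a constant $L\times m$ block makes $B$ square, keeps
its rank, and multiplies both sides of the claim by $mL$. So assume $L=m$.

Permuting columns, and multiplying rows or columns by non-zero numbers, changes
neither $r$ nor $\|A\|$. Permute the columns to maximize $\prod_i|B_{ii}|$, and
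divide each row by its diagonal entry. By maximality, the product of the
$|B_{ij}|$ around any cycle of indices is now at most $1$. Let $u_i\ge1$ be the
largest such product along a walk, possibly empty, that starts at $i$. It
exists because deleting a cycle from a walk cannot lower the product.
Prepending a step shows $|B_{ij}|u_j\le u_i$. Replacing $B_{ij}$ by
$B_{ij}u_j/u_i$, we may therefore assume
\[
  B_{ii}=1,\qquad |B_{ij}|\le1 .
\]

Let $\sigma_1,\dots,\sigma_r$ be the non-zero singular values of $B$, and
$\tau$ their sum. The singular value decomposition gives
$\sum_{i,j}C_{ij}B_{ij}\le\|C\|\tau$ for every matrix $C$. Taking $C=I$ gives
$m\le\tau$. Cauchy-Schwarz and the choice $C=A$ give
\[
  \frac{\tau^2}{r}\le\sum_i\sigma_i^2=\sum_{i,j}B_{ij}^2
  \le\sum_{i,j}|B_{ij}|\le\|A\|\tau .
\]
Hence $m\le\tau\le r\|A\|$.
\end{proof}

\begin{lem}
\label{lem:packing}
Let $j\ge1$ be an integer, and let $T\subseteq S$ satisfy
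\begin{equation}
\label{eqn:separated}
  |\ip{s}{s'}|\le(1-4^{-j})N\quad\text{for all distinct }s,s'\in T .
\end{equation}
Then $2|T|\le e^{16jk}$.
\end{lem}

\begin{proof}
Put $m=|T|$ and $h=64^jk$. For each $s\in T$, pick a point $z_s\in\R^k$ with
sign pattern $s$. Let $B$ have a row for each $s\in T$, a column for each of
the $L=N^h$ sequences $\alpha=(\alpha_1,\dots,\alpha_h)$ of dyads, and entries
\[
  B_{s\alpha}=f_{\alpha_1}(z_s)\cdots f_{\alpha_h}(z_s).
\]
Each column lists the values of a polynomial of degree at most $2h$ in $k$
variables. Counting monomials, the rank of $B$ is
\[
  r\le\binom{k+2h}{k}\le\big(e(1+2\cdot64^j)\big)^k\le e^{7jk}.
\]

The sign matrix of $B$ is $A_{s\alpha}=s_{\alpha_1}\cdots s_{\alpha_h}$, so
$AA^{\top}/L$ has entries $(\ip{s}{s'}/N)^h$. These equal $1$ on the diagonal.
Off it, their absolute values are at most $e^{-4^{-j}h}\le e^{-16jk}$. The norm
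of a symmetric matrix is at most its largest absolute row sum, so Lemma
\ref{lem:forster} yields
\[
  m\le r^2\,\frac{\|A\|^2}{L}\le e^{14jk}\big(1+me^{-16jk}\big)
  \le e^{14jk}+\frac m2 .
\]
Thus $2m\le4e^{14jk}\le e^{16jk}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The coordinates of $\xi$ are independent and centered, and each lies in an
interval of length $1$. Hoeffding's lemma \citep[Lemma 2.2]{BLM} therefore
gives $\E\,e^{t\ip\xi u}\le e^{t^2\|u\|^2/8}$. If $U$ is a finite set of vectors
of norm at most $\rho$, then Jensen's inequality and a sum over $U\cup-U$ give
the usual bound
\begin{equation}
\label{eqn:maximal}
  \E\max_{u\in U}|\ip\xi u|
  \le\inf_{t>0}\Big(\frac{\log(2|U|)}{t}+\frac{t\rho^2}{8}\Big)
  =\rho\sqrt{\tfrac12\log(2|U|)} .
\end{equation}

Let $T_0=\{0\}$, and for $j\ge1$ let $T_j$ be a maximal subset of $S$
satisfying \eqref{eqn:separated}. For sign vectors,
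$\min_\pm\|s\pm s'\|^2=2N-2|\ip s{s'}|$. So by maximality every $s\in S$ lies
within $2^{-j}\sqrt{2N}$ of $T_j\cup-T_j$, and this also holds for $j=0$. Put
$Z_j=\max_{s\in T_j}|\ip\xi s|$. Then $Z_0=0$, while
$Z_j=\max_{s\in S}|\ip\xi s|$ for all large $j$.

Write each $s\in T_j$ as $\pm s'+u$, with $s'\in T_{j-1}$ and
$\|u\|\le2^{1-j}\sqrt{2N}$. At most $|T_j|$ vectors $u$ occur, so
\eqref{eqn:maximal} and Lemma \ref{lem:packing} give
\[
  \E Z_j-\E Z_{j-1}\le2^{1-j}\sqrt{2N}\sqrt{8jk}\le8j2^{-j}\sqrt{kN}.
\]
Summing over $j\ge1$ gives $\E\max_{s\in S}|\ip\xi s|\le16\sqrt{kN}$. Since
$k\le n(d+2)$ and $N\ge n^2/4$, Lemma \ref{lem:signs} shows that
\[
  \E\,\Gamma_n\le16\,v_n\sqrt{k/N}\le32\,v_n\sqrt{(d+2)/n}.
\]
This tends to $0$ because $v_n=o(\sqrt n)$, and Markov's inequality gives
$\Gamma_n\convprob0$. \hfill$\Box$

\medskip
{\em Remark 1:} A single union bound over $S$, using Lemma \ref{lem:packing}
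with $j$ of order $\log n$, would cover $v_n=o(\sqrt{n/\log n})$. The sum over
scales serves only to reach the full range $v_n=o(\sqrt n)$.

{\em Remark 2:} Changing one dyad changes $\Gamma_n$ by at most $v_n/N$. The
bounded difference inequality \citep[Theorem 6.2]{BLM} therefore adds the
exponential tail bound
$\Pr(\Gamma_n>\E\,\Gamma_n+\epsilon)\le e^{-n(n-1)\epsilon^2/v_n^2}$.

\subsection{Proof of Corollary \ref{cor:main}}

The entropy cancels from the difference of divergences, leaving
\[
  D(\hat x_{1:n})-D(x^*_{1:n})
  =\overline\ell(x^*_{1:n})-\overline\ell(\hat x_{1:n})
  \le\ell(x^*_{1:n})-\ell(\hat x_{1:n})+2\Gamma_n\le2\Gamma_n .
\]
Now apply Theorem \ref{thm:main}. \hfill$\Box$

\section{Conclusion}

Uniform convergence of the log-likelihood in a regular CLS model rests on two
features of the model: the log-odds are bounded and monotone in distance, and
distances are ordered by a quadratic polynomial. Given these, linear algebra
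shows that $O(n)$ parameters cannot fit the noise in $\binom n2$ dyads. The
resulting bound is explicit, and depends on the link only through $v_n$ and on
the space only through $d$. In particular, the dimension may grow with $n$, as
long as $(d+2)v_n^2=o(n)$.

\appendix

\section{Mis-specified models}
\label{app:misspecified}

Theorem \ref{thm:main} already allows arbitrary edge probabilities. Suppose now
that the edges are independent only given a random quantity $\mu$, such as
random true positions. Applying the theorem given $\mu$ and averaging, we get
\[
  \E\sup_{x_{1:n}}\big|\ell(x_{1:n})-\E[\ell(x_{1:n})\mid\mu]\big|
  \le32\,v_n\sqrt{(d+2)/n}.
\]
This needs neither compactness of $M$ nor a unique maximizer of the expected
log-likelihood, both of which are assumed in the appendix of \citet{SA}.

Their explicit formula for $\overline\ell$ conditions on the true positions, as
we do, but their text also allows the unconditional mean. With that centering,
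convergence can fail. Take $M=\mathbb{S}_1$ and $w_n=w$ with $\logit w(t)=4-t$.
This latent space is regular and $\Gamma_n\le4$, so convergence in probability
would force $\E\,\Gamma_n\to0$.
\begin{enumerate}
\item Let the true positions $X_{1:n}$ be independent and uniform, and put
  $\Delta=\dist(X_1,X_2)$. Evaluating $\ell-\overline\ell$ at $X_{1:n}$ gives
  $\E\,\Gamma_n\ge\mathrm{Cov}(w(\Delta),4-\Delta)$, a positive constant.
\item Fix the true positions, and add to every edge probability the same
  $\mu=\pm0.01$, chosen by one fair coin. Then $\overline\ell$ is unchanged, so
  the model is ``almost-specified'' in their sense. Yet
  $\E\,\Gamma_n\ge\E\,\big|\E[\ell(x_{1:n})-\overline\ell(x_{1:n})\mid\mu]\big|
  \ge0.01(4-\pi)$.
\end{enumerate}

\section{Homogeneous manifolds}
\label{app:spaces}

We use two textbook facts \citep[ch.\ 5]{Petersen}. A distance-preserving
bijection of a Riemannian manifold is a smooth isometry (Myers-Steenrod). A
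complete, simply connected manifold of dimension $d\ge2$ and constant sectional
curvature is, up to scale, $\R^d$, $\mathbb{S}_d$ or $\mathbb{H}_d$
(Killing-Hopf).

\begin{proof}[Proof of Proposition \ref{prop:spaces}]
If $d\le1$, then $M$ is a point, a line or a circle, so let $d\ge2$. By
homogeneity the injectivity radius is the same at all points; fix $\rho>0$ less
than half of it. In any tangent plane, take $u$ of length $\rho$ and rotate
$u'$ from $u$ to $-u$. Then $\dist(\exp u,\exp u')$ moves from $0$ to $2\rho$,
so it equals $\rho$ for some $u'\ne\pm u$. Thus every tangent plane is spanned
by two sides of an equilateral triangle of side $\rho$. Any two such triangles
are related by an isometry, so the curvature is constant, and the universal
cover $\tilde M$ is one of the three spaces.

Suppose $M$ is not simply connected. Let $3a$ be the length of a shortest
non-contractible loop at a point, which by homogeneity does not depend on the
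point. This loop lifts to a shortest path, so $3a\le\operatorname{diam}\tilde M$.
Hence $\tilde M$ contains an equilateral triangle of side $a$, and its points at
distance $a$ are joined by unique shortest paths. Such a path projects to the
unique shortest path between its ends in $M$: any path that is no longer forms
with it a loop of length at most $2a$, and so has a lift with the same ends.

We thus have two equilateral triangles of side $a$ in $M$, each with its sides
determined by its vertices. One is the shortest loop cut into thirds, and the
other is the projection of the triangle in $\tilde M$. Only the second is
contractible, so no isometry matches their vertices. This contradicts
condition 1.
\end{proof}

\end{document}
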